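# Network-Induced Implicit Bias of Dual Consensus ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed regression problems often have far more unknowns than samples. The optimal solution is then non-unique or absent, and the algorithm decides which model is learned. We determine this model for the four consensus ADMM methods studied by Chang, Hong and Wang. We show that each method stays, for all time, within a bounded distance of a centralized proximal method in an explicit metric, whether or not a solution exists. When the samples are distributed, the metric is Euclidean and the network has no effect on the learned classifier. When the features are distributed, the metric contains the effective resistances of the communication graph. For blocks of full row rank, the contribution of an agent's features then decays exponentially with its distance from the agent that holds the loss. As a result, the same data can give test error tending to zero under one partition and to one half under the other. We also propose a dual consensus method with the same per-iteration cost that has no such bias.

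## I. Introduction

A group of agents, such as sensors or database servers, is to fit one model to data scattered over a network. If each agent $i\in V$ owns some of the samples, the task has the form

$$\textsf{(P1)}\qquad \min_y\ \sum_{i\in V}\phi_i(y),\qquad \phi_i(y)=f_i(A_iy)+g_i(y),\tag{1}$$

where $f_i$ is smooth and $g_i$ may be nonsmooth. If each agent owns some of the features, it controls a block $x_i$ of the model, and the task has the form

$$\textsf{(P2)}\qquad \min_{\{x_i\}}\ \sum_{i\in V}\phi_i(x_i)\quad\text{s.t.}\quad \sum_{i\in V}E_ix_i=q\in\mathbb R^M.\tag{2}$$

Chang, Hong and Wang [1] treated both problems by the alternating direction method of multipliers (ADMM). For (P1), they replaced the subproblem of the consensus ADMM (C-ADMM) [2] by one proximal gradient (PG) step, which gives the inexact C-ADMM (IC-ADMM). For (P2), they introduced the dual consensus ADMM (DC-ADMM) and its inexact version (IDC-ADMM). These methods have been extended to random networks and more general constraints [3]–[6], and other methods for distributed features appear in [7], [8]. The guarantees in this literature say that the iterates approach *some* optimal solution. The graph enters through step sizes and rates.

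However, the problems that motivate these methods can be heavily underdetermined. The first logistic regression test in [1] has 10,000 unknowns and 100 samples. Without regularization, such a problem typically has no minimizer, and its least-squares counterpart has infinitely many. The choice that an algorithm makes in this situation is called its implicit bias. Gradient descent selects the Euclidean maximum-margin classifier [9], and a change of geometry changes the selection [10].

Less is known for distributed methods. Decentralized gradient descent on separable, sample-partitioned data is analyzed in [11]. The closest work is [12], which shows that the generalization error of CoCoA on feature-partitioned least squares depends on the block sizes. There the updates are aggregated centrally, so no graph is involved. Results on ADMM for problems without a solution [13] concern mainly feasibility and objective values.

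This paper asks whether the four algorithms of [1] learn the same model from the same data, and whether the model depends on who talks to whom. To our knowledge, this question has not been considered. Our contributions are as follows.

- For (P1), C-ADMM and IC-ADMM have the implicit bias of gradient descent on every connected graph (Theorem 1).
- For (P2), DC-ADMM and IDC-ADMM minimize a norm that includes an electrical energy on the communication graph (Theorem 2). This norm suppresses remote features exponentially (Theorem 3), which can reduce the classifier to chance level (Corollary 1).
- For feature-partitioned regression, we propose a method that restores the Euclidean bias on every connected graph (Theorem 4).

The idea that ADMM follows a preconditioned gradient flow appears in [14], in the limit of a large penalty parameter. Implicit bias requires a comparison that holds for fixed parameters, over an infinite horizon, and without a fixed point. We prove such a comparison in Lemma 1.

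Section II describes the applications and assumptions. Sections III and IV treat (P1) and (P2), respectively. Section V works out an example, and Section VI concludes.

**Notations:** We write $\Delta a^k=a^k-a^{k-1}$ and $\|a\|_H^2=a^THa$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\dagger$ denotes the pseudoinverse. A graph matrix applied to a stacked vector acts blockwise. Constants $C$ may depend on the graph, the algorithm parameters, the data matrices and the Lipschitz constants of the $\nabla f_i$. They do not depend on $k$, or otherwise on $f_i$ and $g_i$.

## II. Applications and Network Model

### A. Application to Underdetermined Regression

Let $Z$ be a data matrix with $M$ rows and let $b\in\{\pm1\}^M$ contain the labels. Logistic regression (LR) minimizes $\Psi(Zx)$, where

$$\Psi(z)=\sum_{m=1}^M\log(1+e^{-b_mz_m}).\tag{3}$$

The data are *separable* if $\mathcal X=\{x: b_m[Zx]_m\ge1\ \forall m\}$ is nonempty. This always holds when $Z$ has full row rank. The margin $\operatorname{mar}(x)=\min_m b_m[Zx]_m/\|x\|$ is then maximized by

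$$x^\circ=\arg\min_{x\in\mathcal X}\|x\|^2.\tag{4}$$

In the row partitioned data (RPD) model, the $A_i$ are row blocks of $Z$, and $f_i$ is the loss on the samples of agent $i$. This is an instance of (P1).

In the column partitioned data (CPD) model, $Z=[E_1,\dots,E_N]$. Following [1], one introduces a slack variable and solves

$$\min_{x,z}\ f_0(z)+\sum_{i=1}^Ng_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^NE_ix_i-z=0,\tag{5}$$

with $f_0=\Psi$ for LR. Some agent must own $z$, and we call it agent $0$. Thus (5) is (P2) on $V=\{0,\dots,N\}$ with $x_0=z$, $E_0=-I$, $A_0=I$, $g_0=0$, $q=0$, and $\phi_i=g_i$, $A_i=0$ for $i\ge1$. In the CPD model, $x$ denotes $(x_1,\dots,x_N)$.

### B. Network Model and Assumptions

Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. Let $W$, $D$ and $L=D-W$ be the adjacency, degree and Laplacian matrices, and recall that $D+W\succeq0$. The effective resistance between $i$ and $j$ is $R_{ij}=L^\dagger_{ii}+L^\dagger_{jj}-2L^\dagger_{ij}$.

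**Assumption 1.** The graph is undirected and connected, with at least two agents.

**Assumption 2.** Each $f_i$ is convex with $L_{f,i}$-Lipschitz gradient, where $L_{f,i}>0$. Each $g_i$ is proper, closed, convex and minimized at the origin.

We assume neither strong convexity nor the existence of a solution. Unless stated otherwise, all variables start at zero. We put

$$\Sigma=\operatorname{blkdiag}\{L_{f,i}A_i^TA_i\},\qquad \delta_0^2=\sum_{i\in V}\|A_i^T\nabla f_i(0)\|^2.$$

## III. Implicit Bias of Consensus ADMM

### A. Review of C-ADMM and IC-ADMM

With penalty parameter $c>0$, Algorithms 1 and 2 of [1] can be written as

$$\begin{aligned}
p^k&=p^{k-1}+cLy^{k-1},\\
0&\in A_i^T\nabla f_i(A_iy_i^{k'})+\partial g_i(y_i^k)+\beta_i\Delta y_i^k+p_i^k+c\sum_{j\in\mathcal N_i}(2y_i^k-y_i^{k-1}-y_j^{k-1}).
\end{aligned}\tag{6}$$

C-ADMM has $k'=k$ and $\beta_i=0$. IC-ADMM has $k'=k-1$ and $\beta_i>0$. Let $G=\operatorname{diag}\{\beta_i\}+c(D+W)$. For IC-ADMM we assume

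$$G\succ\tfrac12\Sigma,\tag{7}$$

which is implied by the step-size condition of [1, Theorem 1]; see also [4].

### B. The Selected Model

Put $\gamma=\sum_i(\beta_i+2cd_i)$ and consider the centralized iteration

$$0\in\gamma\Delta\bar y^k+\sum_{i\in V}\big(A_i^T\nabla f_i(A_i\bar y^{k'})+\partial g_i(\bar y^k)\big).\tag{8}$$

It is the proximal point method if $k'=k$, and the PG method if $k'=k-1$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that at most one $g_i$ is nonzero. Then C-ADMM and IC-ADMM satisfy the following for every agent $i$.*

*(a) $\|y_i^k-\bar y^k\|\le C\delta_0$ for all $k$.*

*(b) If all $g_j=0$ and all $f_j$ are strongly convex, then $y_i^k$ converges to the solution of (P1) with least Euclidean norm.*

*(c) For RPD LR with separable data and all $g_j=0$, we have $y_i^k=x^\circ\log k+O(\log\log k)$.*

The proof is given in Appendix B. With distributed samples, therefore, the graph and the parameters $c,\beta_i$ do not affect the limiting classifier.

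## IV. Implicit Bias of Dual Consensus ADMM

### A. Review of DC-ADMM and IDC-ADMM

Substituting the $\nu$-update into the optimality condition of the $x$-update turns Algorithms 3 and 4 of [1] into

$$\begin{aligned}
p^k&=p^{k-1}+cL\nu^{k-1},\\
0&\in A_i^T\nabla f_i(A_ix_i^{k'})+\partial g_i(x_i^k)+P_i\Delta x_i^k+E_i^T\nu_i^k,\\
2cd_i\nu_i^k&=c\sum_{j\in\mathcal N_i}(\nu_i^{k-1}+\nu_j^{k-1})-p_i^k+E_ix_i^k-q/|V|.
\end{aligned}\tag{9}$$

IDC-ADMM has $k'=k-1$, and we assume

$$P_i=\beta_iI-\frac{E_i^TE_i}{2cd_i}\succ\tfrac12L_{f,i}A_i^TA_i,\tag{10}$$

which is implied by the condition of [1, Theorem 3].

DC-ADMM has $k'=k$ and $P_i=0$. To make its iterates unique, we assume that for each $i$ either $E_i$ has full column rank or $\phi_i=0$. In the latter case the agent takes the least-norm solution of its subproblem. This confines $x_i$ to $\operatorname{range}(E_i^T)$, and all statements about DC-ADMM are understood within these subspaces.

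Let $\tilde E=\operatorname{blkdiag}\{E_i\}$ and $\tilde q=\mathbf 1\otimes q/|V|$. The first and last lines of (9) give

$$c(D+W)\Delta\nu^k=\tilde E\,(x_i^k)_{i\in V}-\tilde q-p^{k+1}.\tag{11}$$

### B. The Selected Model

With $P=\operatorname{blkdiag}\{P_i\}$, define

$$Q=P+\frac1c\,\tilde E^TL^\dagger\tilde E.\tag{12}$$

The second term has a physical meaning. Regard each link as a unit resistor, and inject the current $E_ix_i-q/|V|$ at node $i$. For feasible $x$, the dissipated energy is $x^T\tilde E^TL^\dagger\tilde Ex$ [15].

The centralized counterpart of (9) is

$$\bar x^k=\arg\min\Big\{\sum_i\phi_i^k(x_i)+\tfrac12\|x-\bar x^{k-1}\|_Q^2\ :\ \sum_iE_ix_i=q\Big\}.\tag{13}$$

For DC-ADMM, $\phi_i^k=\phi_i$. For IDC-ADMM, the smooth part of $\phi_i$ is linearized at $\bar x_i^{k-1}$.

In the CPD model we can eliminate $z=Zx$. By polarization, the quadratic form (12) becomes

$$\|x\|_{Q_0}^2=\sum_{i=1}^N\|x_i\|_{P_i}^2+\|Zx\|_{P_0}^2+\frac1c\sum_{i,j=1}^N\Gamma_{ij}(E_ix_i)^T(E_jx_j),\qquad \Gamma_{ij}=\frac{R_{0i}+R_{0j}-R_{ij}}2.\tag{14}$$

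The matrix $\Gamma$ is the inverse of $L$ with row and column $0$ deleted, so (14) is positive definite.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and that the matrices $E_i$ of the agents with $g_i=0$ together have rank $M$. Then DC-ADMM and IDC-ADMM satisfy the following.*

*(a) $\|x^k-\bar x^k\|\le C(\delta_0+\|q\|)$ for all $k$.*

*(b) If all $g_i=0$ and all $f_i$ are strongly convex, then $x^k$ converges to the solution of (P2) with least $Q$-norm.*

*(c) For CPD LR with separable data and all $g_i=0$,*

$$x^k=\hat x\log k+O(\log\log k),\qquad \hat x=\arg\min_{x\in\mathcal X}\|x\|_{Q_0}^2.\tag{15}$$

The proof is given in Appendix B. The rank condition is automatic in the CPD model, because $E_0=-I$. In particular, part (a) covers IDC-ADMM on the sparse, box-constrained LR problem of [1], with a constant independent of the $\ell_1$ weight and the box size.

### C. Screening of Remote Features

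We now quantify the effect of the resistances in the CPD model. Define

$$\mathcal S=\{x: Q_0x\in\operatorname{range}(Z^T)\}.$$

This subspace consists of the models that have least $Q_0$-norm among all models with the same predictions $Zx$. It contains $\hat x$.

Let $\operatorname{hop}(i)$ be the distance from agent $i$ to agent $0$, and let $N_2$ be the number of agents $i\ge1$ with $\operatorname{hop}(i)\le2$. When $E_1,\dots,E_N$ have full row rank, let $\sigma_{\min}$ and $\sigma_{\max}$ be the smallest and largest of their singular values, and put $\kappa=\sigma_{\max}^2/\sigma_{\min}^2$. For IDC-ADMM, set

$$s=\min_{i\ge1}\frac{\lambda_{\min}(E_iE_i^T)}{2cd_i\beta_i}\in(0,1),\qquad \rho=\frac{1-s}{1+s}.$$

For DC-ADMM, set $s=1$ and $\rho=0$.

**Theorem 3.** *Consider the CPD model under Assumptions 1 and 2.*

*(a) If $g_1,\dots,g_N$ are $\lambda$-Lipschitz, with $\lambda\ge0$, then*

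$$\operatorname{dist}(x^k,\mathcal S)\le C(\|\Delta\nu^k\|+\lambda k),\qquad \sum_k\|\Delta\nu^k\|^2\le C\delta_0^2.$$

*(b) If $E_1,\dots,E_N$ have full row rank, then every nonzero $x\in\mathcal S$ satisfies*

$$\sum_{\operatorname{hop}(i)>r}\|E_ix_i\|\le\frac{\rho^{\,r}}{(1-\rho)^2}\,\|Zx\|\qquad(r=1,2,\dots),\tag{16}$$

$$\sum_{i=1}^N\|x_i\|\le\frac{\sqrt{\kappa N_2}}{s^2}\,\|x\|,\qquad \operatorname{mar}(x)\le\frac2s\sqrt{\frac{\kappa N_2}{N}}\ \operatorname{mar}(x^\circ).\tag{17}$$

*(c) Under the hypothesis of (b), DC-ADMM has $\hat x_i=E_i^\dagger b/d_0$ for $i\in\mathcal N_0$, and $\hat x_i=0$ for all other agents.*

**Proof:** Write $w_i=E_ix_i$. By (14), $x\in\mathcal S$ if and only if there is a vector $\Lambda_0$ such that $P_ix_i=E_i^T\Lambda_i$ for $i\ge1$, where $\Lambda_i=\Lambda_0-\frac1c\sum_j\Gamma_{ij}w_j$. Inverting $\Gamma$ gives the equivalent system

$$P_ix_i=E_i^T\Lambda_i,\qquad w_i=-c[L\Lambda]_i=cd_i(m_i-\Lambda_i)\qquad(i\ge1),\tag{18}$$

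where $m_i=\frac1{d_i}\sum_{j\in\mathcal N_i}\Lambda_j$. The blocks of $L\Lambda$ sum to zero, so $Zx=cd_0(\Lambda_0-m_0)$.

To show (a), take $\Lambda=-\sum_{t\le k}\nu^t$, so that $p^{k+1}=-cL\Lambda$. Summing the second line of (9) over time shows that $(x^k,\Lambda)$ satisfies the first equation of (18) with error at most $\lambda k$. By (11), it satisfies the second with error at most $C\|\Delta\nu^k\|$. The distance to the null space of a fixed matrix is at most a constant times the residual, which proves the first bound. The second bound is part of Lemma 1(i), applied as in Appendix B.

To show (b), we claim that

$$\Lambda_i=T_im_i,\qquad 0\preceq T_i\preceq\rho I\qquad(i\ge1).\tag{19}$$

For DC-ADMM, $E_i^T\Lambda_i=0$ forces $\Lambda_i=0$. For IDC-ADMM, (10) and (18) give $\beta_ix_i=\frac12E_i^T(\Lambda_i+m_i)$. Multiplying by $E_i$ yields

$$m_i-\Lambda_i=S_i(\Lambda_i+m_i),\qquad S_i=\frac{E_iE_i^T}{2cd_i\beta_i}.$$

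Since $sI\preceq S_i\prec I$, (19) holds with $T_i=(I+S_i)^{-1}(I-S_i)$. In both cases $x_i\in\operatorname{range}(E_i^T)$.

Put $a_i=cd_i\|m_i\|$ for $i\ge1$, and $a_0=cd_0\|\Lambda_0\|$. From (18) and (19), for $i\geq 1$,

$$(1-\rho)a_i\le\|w_i\|\le a_i,\qquad cd_i\|\Lambda_i\|\le\rho a_i,\qquad a_i\le c\sum_{j\in\mathcal N_i}\|\Lambda_j\|.\tag{20}$$

Applying (19) at an index that maximizes $\|\Lambda_i\|$ over $i\ge1$ shows that this maximum is at most $\rho\|\Lambda_0\|$. Hence

$$(1-\rho)a_0\le\|Zx\|\le2a_0.\tag{21}$$

Let $U_r=\sum_{\operatorname{hop}(i)>r}a_i$. When the last inequality of (20) is summed over $i$, each $j$ is counted at most $d_j$ times. Thus $U_0\le a_0+\rho U_0$, and $U_r\le\rho U_{r-1}$ for $r\ge1$. Together with (21), this proves (16).

Next, each $j\in\mathcal N_0$ satisfies $\Lambda_0=d_jm_j-\sum_{l\in\mathcal N_j\setminus\{0\}}\Lambda_l$. Summing over $j$ and using (20) gives

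$$a_0\le(1+\rho)\sum_{1\le\operatorname{hop}(l)\le2}a_l\le\frac1s\sum_{1\le\operatorname{hop}(l)\le2}\|w_l\|\le\frac{\sigma_{\max}\sqrt{N_2}}{s}\|x\|.\tag{22}$$

The first bound in (17) follows from (22) and

$$\sigma_{\min}\sum_i\|x_i\|\le U_0\le \frac{a_0}{1-\rho}\le \frac{a_0}{s}.$$

For the second, (21) gives $\operatorname{mar}(x)\le\|Zx\|/(\sqrt M\|x\|)\le2a_0/(\sqrt M\|x\|)$. On the other hand, $ZZ^T\succeq N\sigma_{\min}^2I$ gives $\operatorname{mar}(x^\circ)\ge\operatorname{mar}(Z^\dagger b)\ge\sigma_{\min}\sqrt{N/M}$. Now apply (22).

To show (c), recall that $\Lambda_i=0$ for $i\ge1$. By (18), $w_i=c\Lambda_0=Zx/d_0$ for $i\in\mathcal N_0$, and $w_i=0$ otherwise. Moreover,

$$\|x\|_{Q_0}^2=\sum_iw_i^T(\Lambda_0-\Lambda_i)=\frac{\|Zx\|^2}{cd_0}.$$

Subject to $b_m[Zx]_m\ge1$ for all $m$, this is least at $Zx=b$. $\blacksquare$

**Remark 1.** The rule in [1] permits $\beta_i=\tau\|E_i\|^2/(2cd_i)$ for $i\ge1$ and any $\tau>1$. Then $s\ge1/(\tau\kappa)$, whatever the value of $c$. Thus the range in (16) is of order $\tau\kappa$ hops on every graph, and better conditioned data shorten it. If the degrees and $\kappa$ are bounded, (17) shows that keeping a fixed fraction of the optimal margin requires $\tau=\Omega(\sqrt N)$, even on an expander.

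Exponential locality is familiar from the sensitivity analysis of network problems [16]. Here, by contrast, the graph does not occur in problem (5) at all.

The loss of margin can decide whether the classifier generalizes. We use a high-dimensional Gaussian mixture of the kind studied in [17].

**Corollary 1.** *Fix $M$ and $\tau>1$, and let $N\to\infty$ along any sequence of connected graphs of bounded degree. Give each agent $i\ge1$ a block of $K=\lceil\log^2N\rceil$ features. Let the samples be independent, of the form $b_m\theta+\xi_m$ with $\xi_m$ standard Gaussian, where every block of $\theta$ has norm $N^{-1/5}$. Choose $\beta_i$ as in Remark 1. For unregularized LR, the test error of the limiting classifier converges in probability*

- *to $1/2$ for DC-ADMM and IDC-ADMM;*
- *to $0$ for C-ADMM and IC-ADMM on any row partition of the same data.*

The proof is given in Appendix C.

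### D. Proposed Unbiased Dual Consensus Method

The proof of Theorem 3 locates the cause of the bias. Agent $i$ builds $x_i$ from its accumulated multiplier $\sum_t\nu_i^t$. The variable $p=cL\sum_t\nu^t$ measures the disagreement among these sums, and (11) forces $p_i$ to carry the whole prediction $E_ix_i$. So the sums cannot agree.

We therefore feed the network only the increment $E_i\Delta x_i^k$, which allows $p$ to vanish. Tracking increments is the idea of dynamic average consensus [18], and it was applied to distributed features in [7]. Combining it with the integrator $p$ is what makes the accumulated multipliers agree.

Given $c,\beta>0$, put

$$\eta_i=2cd_i+\frac{\|E_i\|^2}{\beta},\qquad \eta=\sum_{i=1}^N\eta_i,$$

and let $\operatorname{prox}_g^\beta[v]$ denote the minimizer of $g(\cdot)+\frac\beta2\|\cdot-v\|^2$.

> **Algorithm 1:** Unbiased dual consensus (UDC) method for (5)
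>
> 1. Set $\nu_0^0=\nabla f_0(0)$ and all other variables to zero. Repeat Steps 2–4 for $k=1,2,\dots$
> 2. Every agent computes
> $$p_i^k=p_i^{k-1}+c\sum_{j\in\mathcal N_i}(\nu_i^{k-1}-\nu_j^{k-1}),\qquad r_i^k=2p_i^k-p_i^{k-1}.$$
> 3. Every agent $i\ge1$ computes
> $$x_i^k=\operatorname{prox}_{g_i}^\beta\big[x_i^{k-1}-\tfrac1\beta E_i^T\nu_i^{k-1}\big],\qquad \nu_i^k=\nu_i^{k-1}+\tfrac1{\eta_i}\big(E_i\Delta x_i^k-r_i^k\big).$$
> 4. Agent $0$ computes
> $$z^k=z^{k-1}-r_0^k,\qquad \nu_0^k=\nabla f_0(z^k+\eta\nu_0^{k-1}).$$

As in IDC-ADMM, an iteration costs agent $i$ one proximal step, one product with each of $E_i$ and $E_i^T$, and one broadcast of an $M$-vector. Agent $0$ must know the scalar $\eta$.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold for (5), that $f_0$ is bounded below, and that $4L_{f,0}\,\eta<1$. Let $\bar x^k$ be the ordinary PG sequence for $f_0(Zx)+\sum_ig_i(x_i)$ with step $1/\beta$. Then UDC satisfies the following.*

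*(a) $\|x^k-\bar x^k\|^2\le C(f_0(0)-\inf f_0)$ for all $k$. If (5) has a solution, then $x^k$ converges to one.*

*(b) If all $g_i=0$ and $f_0$ is strongly convex, then the limit is the solution with least Euclidean norm.*

*(c) For LR with separable data and all $g_i=0$, we have $x^k=x^\circ\log k+O(\log\log k)$.*

The proof is given in Appendix D. No rank condition or spectral information about the graph is needed. For example, $\beta=10L_{f,0}\sum_{i\ge1}\|E_i\|^2$ and $c=1/(20L_{f,0}\sum_{i\ge1}d_i)$ are admissible. By part (c), the test error of UDC tends to zero in the setting of Corollary 1.

## V. A Numerical Example

The following values are computed in closed form. Take the path $0-1-\dots-N$, one sample with label $1$, and $E_i=1$ for all $i\ge1$. All features are equally informative.

For IDC-ADMM let $\tau=4$, so that $\rho=3/5$. Then (19) is solved by $\Lambda_i\propto3^{N-i}+3^{i-N}$, and (18) gives $\hat x_i\propto d_i\Lambda_i$.

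**Table I.** Limiting classifiers on a path.

| Method | $\lim_k x^k/\log k$ for $N=4$ | Margin for $N=4$ | Margin for large $N$ |
|---|---|---|---|
| DC-ADMM | $(1,0,0,0)$ | $1$ | $1$ |
| IDC-ADMM | $(730,246,90,27)/1093$ | $1.41$ | $\to\sqrt2$ |
| UDC | $(1,1,1,1)/4$ | $2$ | $\sqrt N$ |

The second row can be checked directly from (14). With $c=1$ we have $\Gamma_{ij}=\min\{i,j\}$ and $(P_1,\dots,P_4)=(\frac34,\frac34,\frac34,\frac32)$. The matrix $\operatorname{diag}\{P_i\}+\Gamma$ maps $(730,246,90,27)$ to $1640.5\cdot\mathbf 1$, as optimality requires.

## VI. Conclusions

We have identified the models that the algorithms of [1] select on underdetermined problems. With distributed samples, the selection is that of gradient descent. With distributed features, the communication graph acts as a regularizer and can remove most features from the model. The UDC method avoids this effect at the same cost per iteration.

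The constants $C$ have not been optimized. Theorems 3 and 4 concern formulation (5), in which one agent holds the loss, whereas Theorem 2(a) and (b) apply to general instances of (P2).

## Appendix A: Two Comparison Lemmas

The first lemma compares a proximal method of multipliers [19] with the version that enforces the constraint at every step. Its setting is as follows.

- $h(a)=F(Aa)$, where $F$ is convex with $1$-Lipschitz gradient.
- $g$ is proper, closed, convex and minimized at $0$.
- $H,H'\succeq0$ and $H+B^TB\succ0$.
- There is an orthogonal projector $\Pi$ such that $g(a+\Pi d)=g(a)$ for all $a,d$, and $B\Pi$ has full row rank.
- Either $k'=k$, or $k'=k-1$ and $H\succ\frac12A^TA$.

Starting from zero, let

$$-B^T\mu^k\in H\Delta a^k+\nabla h(a^{k'})+\partial g(a^k),\qquad H'\Delta\mu^k=Ba^k-\tilde q.\tag{A.1}$$

Let $(\bar a^k,\bar\mu^k)$ obey (A.1) with $H'$ replaced by zero, also starting from zero. This sequence is well defined. Each of its steps minimizes a function that is strongly convex on $\{Ba=\tilde q\}$. This set meets the relative interior of $\operatorname{dom}g$ because $B\Pi$ is onto, so a multiplier exists.

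**Lemma 1.** *Put $\delta=\|\nabla h(0)\|+\|\tilde q\|$.*

*(i) We have $\|a^k-\bar a^k\|\le C\delta$ for all $k$, and $\sum_k\|\Delta\mu^k\|^2\le C\delta^2$. Here $C$ depends only on $A,B,H,H',\Pi$.*

*(ii) If $g=0$ and $F$ is strongly convex, then $a^k$ converges to the minimizer of $h$ on $\{Ba=\tilde q\}$ with least $H$-seminorm.*

**Proof:** Consider two sequences that satisfy the inclusion in (A.1), with arbitrary vectors on the left side. Let $\alpha^k$, $\varphi^k$, $\sigma^k$ and $e^k$ be the differences of their iterates, left sides, subgradients and values of $\nabla F(Aa^{k'})$. Then

$$\varphi^k=H\Delta\alpha^k+A^Te^k+\sigma^k,\qquad \Pi\sigma^k=0.$$

Monotonicity gives $\langle\sigma^k,\alpha^k\rangle\ge0$, and cocoercivity gives $\langle e^k,A\alpha^{k'}\rangle\ge\|e^k\|^2$. Hence

$$\langle\varphi^k,\alpha^k\rangle\ge\tfrac12\|\alpha^k\|_H^2-\tfrac12\|\alpha^{k-1}\|_H^2+\Big[\tfrac12\|\Delta\alpha^k\|_H^2+\|e^k\|^2+\langle e^k,A(\alpha^k-\alpha^{k'})\rangle\Big].$$

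If $k'=k$, the cross term vanishes. If $k'=k-1$, the bracket is a positive definite form in $(\Delta\alpha^k,e^k)$, since $H\succ\frac12A^TA$. In both cases it dominates a positive multiple of $\|H\Delta\alpha^k\|^2+\|e^k\|^2$. So, for some $\epsilon>0$,

$$\langle\varphi^k,\alpha^k\rangle\ge\tfrac12\|\alpha^k\|_H^2-\tfrac12\|\alpha^{k-1}\|_H^2+\epsilon\big(\|\Pi\varphi^k\|^2+\|e^k\|^2\big).\tag{A.2}$$

Because $\Pi B^T$ is injective, there is also an $\epsilon'>0$ with $\epsilon\|\Pi B^T\omega\|^2\ge\epsilon'\|\omega\|^2$ for all $\omega$. We apply (A.2) three times.

First, compare $\bar a$ at $k=1$ with the zero sequence, whose left side is $\nabla h(0)$. This gives

$$\tfrac12\|\bar a^1\|_H^2+\epsilon\|\Pi(B^T\bar\mu^1+\nabla h(0))\|^2\le-\langle\bar\mu^1,\tilde q\rangle-\langle\nabla h(0),\bar a^1\rangle.$$

Since $B\bar a^1=\tilde q$ and $H+B^TB\succ0$, the quantity $X=\|\bar a^1\|+\|\bar\mu^1\|$ satisfies $X^2\le C\delta(\delta+X)$. Thus $X\le C\delta$.

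Second, compare $\bar a^{k+1}$ with $\bar a^k$ for $k\ge1$. Both are feasible, so the left side of (A.2) is zero. Summation gives $\epsilon'\sum_{k\ge2}\|\Delta\bar\mu^k\|^2\le\frac12\|\bar a^1\|_H^2$. Therefore

$$\sum_{k\ge1}\|\Delta\bar\mu^k\|^2\le C\delta^2.\tag{A.3}$$

Third, let $\alpha^k=a^k-\bar a^k$ and $\omega^k=\mu^k-\bar\mu^k$. Then $\varphi^k=-B^T\omega^k$ and

$$B\alpha^k=H'(\Delta\omega^k+\Delta\bar\mu^k).\tag{A.4}$$

With $\mathcal V^k=\frac12\|\alpha^k\|_H^2+\frac12\|\omega^k\|_{H'}^2$, inequality (A.2) yields

$$\mathcal V^k-\mathcal V^{k-1}+\epsilon'\|\omega^k\|^2+\epsilon\|e^k\|^2\le-\langle\omega^k,H'\Delta\bar\mu^k\rangle\le\frac{\epsilon'}2\|\omega^k\|^2+C\|\Delta\bar\mu^k\|^2.\tag{A.5}$$

Since $\mathcal V^0=0$, it follows from (A.3) that $\|\alpha^k\|_H^2$ and $\sum_k\|\omega^k\|^2$ are at most $C\delta^2$. This bounds $\sum_k\|\Delta\mu^k\|^2$, and (A.4) bounds $\|B\alpha^k\|$. Part (i) now follows from $H+B^TB\succ0$.

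Part (ii) is a variant of the standard fact that Fejér monotonicity preserves the projection onto an affine solution set [20, Ch. 5]. The minimizers form an affine set with direction space $\mathcal Z=\ker A\cap\ker B$. Let $a^\star$ be the one with least $H$-seminorm, so that $Ha^\star\perp\mathcal Z$, and let $\mu^\star$ be its multiplier. By (A.1), $Ha^k\perp\mathcal Z$ for all $k$.

Apply (A.4) and (A.5) with the constant sequence $(a^\star,\mu^\star)$ in place of $(\bar a,\bar\mu)$. Then $\omega^k\to0$ and $e^k\to0$. Hence $B\alpha^k\to0$, and $A\alpha^k\to0$ by strong convexity. The linear map $\alpha\mapsto(A\alpha,B\alpha,\operatorname{proj}_{\mathcal Z}H\alpha)$ is injective, so $\alpha^k\to0$. $\blacksquare$

For the second lemma, let $\psi$ be convex with $\ell$-Lipschitz gradient, let $g$ be proper, closed and convex, and let $\Omega\succ0$. Call a sequence $v^k$ *admissible* if

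$$-\Omega\Delta v^k\in Z^T\nabla\psi(Zv^k+e^k)+\partial g(v^k+\varepsilon^k)\tag{A.6}$$

for some square-summable errors $e^k,\varepsilon^k$.

**Lemma 2.** *(i) For two admissible sequences, let $\alpha^k,e^k,\varepsilon^k$ denote the differences of their iterates and errors. Then*

$$\|\alpha^k\|_\Omega^2\le\|\alpha^{k-1}\|_\Omega^2+\tfrac\ell2\|e^k-Z\varepsilon^k\|^2+\|\varepsilon^k\|_\Omega^2.$$

*In particular, $\|\alpha^k\|_\Omega$ converges.*

*(ii) If $\psi=\Psi$, $g=0$ and the data are separable, then every admissible sequence satisfies $v^k=\hat v\log k+O(\log\log k)$, where $\hat v=\arg\min_{v\in\mathcal X}\|v\|_\Omega^2$.*

**Proof:** Let $\zeta$ and $\sigma$ be the differences of the gradients of $\psi$ and of the subgradients at step $k$. Cocoercivity and monotonicity give

$$\langle\Omega\Delta\alpha^k,\alpha^k\rangle\le-\tfrac1\ell\|\zeta\|^2+\langle\zeta,e^k\rangle+\langle\sigma,\varepsilon^k\rangle.$$

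Substitute $\sigma=-\Omega\Delta\alpha^k-Z^T\zeta$. By Young's inequality, the right side is at most

$$\tfrac\ell4\|e^k-Z\varepsilon^k\|^2+\tfrac12\|\Delta\alpha^k\|_\Omega^2+\tfrac12\|\varepsilon^k\|_\Omega^2.$$

The left side equals $\frac12(\|\alpha^k\|_\Omega^2-\|\alpha^{k-1}\|_\Omega^2+\|\Delta\alpha^k\|_\Omega^2)$, which proves (i).

For (ii), change variables so that $\Omega=I$. We use the following result.

> **[9, Theorem 3].** Let a scalar loss $l$ be positive and decreasing to zero, with $l'<0$, $l'$ $\ell_1$-Lipschitz and $\limsup_{u\to-\infty}l'(u)<0$. Suppose that $-l'(u)=e^{-u}(1+O(e^{-u}))$ as $u\to\infty$. On separable data, gradient descent on $\sum_ml(b_m[Zv]_m)$ with step less than $2/(\ell_1\|Z\|^2)$ satisfies $v^k=\hat v\log k+O(\log\log k)$.

Let $l$ equal $\log(1+e^{-u})$ for $u\ge u_0$, continued by its tangent line for $u<u_0$. Then we may take $\ell_1=e^{-u_0}$, so the result applies with step $1$ when $u_0$ is large. The resulting sequence has square-summable steps by the descent lemma, and all its values $b_m[Zv^k]_m$ eventually exceed $u_0$. It is therefore admissible for $\Psi$ from some index on, with $e^k=-Z\Delta v^k$. By (i), every admissible sequence stays within a bounded distance of it. $\blacksquare$

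## Appendix B: Proofs of Theorems 1 and 2

Choose $J\in\mathbb R^{(|V|-1)\times|V|}$ with $J^TJ=L$. It has full row rank by Assumption 1. In Lemma 1, take

$$A=\operatorname{blkdiag}\{\sqrt{L_{f,i}}A_i\},\qquad F(t)=\sum_if_i\big(t_i/\sqrt{L_{f,i}}\big),\qquad g=\sum_ig_i.$$

Then $A^TA=\Sigma$ and $\|\nabla h(0)\|=\delta_0$. The weights $H,H'$ below are those of the Lyapunov functions in [1].

**Proof of Theorem 1(a), (b):** Put $a^k=y^k$ and $\mu^k=cJ\sum_{t\le k}y^t$, so that $p^{k+1}=J^T\mu^k$. The identity

$$p^k+2cDy^k-c(D+W)y^{k-1}=p^{k+1}+c(D+W)\Delta y^k$$

shows that (6) is (A.1) with $H=G$, $H'=I/c$, $B=J$ and $\tilde q=0$.

The null space of $B$ consists of the vectors $\mathbf 1\otimes v$, and $\|\mathbf 1\otimes v\|_G^2=\gamma\|v\|^2$. Hence $H+B^TB\succ0$ and $\bar a^k=\mathbf 1\otimes\bar y^k$.

Let $\Pi$ select the agents with $g_i=0$. If $\Pi J^T\mu=0$, then $J^T\mu$ has at most one nonzero block. Its blocks sum to zero, so $\mu=0$. Thus Lemma 1 applies and gives both claims. $\blacksquare$

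**Proof of Theorem 2(a), (b):** Put $u^k=cJ\sum_{t\le k}\nu^t$, so that $p^{k+1}=J^Tu^k$ and $\frac1c\Delta u^k=J\nu^k$. By (9) and (11), the variables $a=(x,u)$ and $\mu=\nu$ satisfy (A.1) with

$$H=\operatorname{blkdiag}\{P,I/c\},\qquad H'=c(D+W),\qquad B=[\tilde E,\,-J^T].$$

Here $A$ is padded with zero columns for $u$.

If $Ha=0$ and $Ba=0$, then $u=0$, $Px=0$ and $\tilde Ex=0$. This forces $x=0$, by (10) for IDC-ADMM and by our convention for DC-ADMM. Hence $H+B^TB\succ0$.

Let $\Pi$ select $u$ and the agents with $g_i=0$. If $\Pi B^T\nu=0$, then all $\nu_i$ are equal, and their common value is zero by the rank hypothesis. Thus Lemma 1 applies.

Finally, $Ba=\tilde q$ holds exactly when $\sum_iE_ix_i=q$ and $u=(J^T)^\dagger\tilde Ex$. For every pair with $u=(J^T)^\dagger\tilde Ex$, we have $\|(x,u)\|_H^2=\|x\|_Q^2$. Therefore the $x$-part of $\bar a^k$ is (13), and both claims follow. $\blacksquare$

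**Proof of Theorems 1(c) and 2(c):** The sequence (8) satisfies (A.6) with $\Omega=\gamma I$. After $z$ is eliminated, (13) satisfies it with $\Omega=Q_0$. In both cases $\varepsilon^k=0$ and $e^k=Z(v^{k'}-v^k)$.

These errors vanish if $k'=k$. If $k'=k-1$, the descent lemma gives

$$h(\bar a^k)\le h(\bar a^{k-1})-\|\Delta\bar a^k\|_{H-\frac12A^TA}^2.$$

Since $h\ge0$, the errors are square-summable. Lemma 2(ii) gives the expansion for the centralized sequence, and part (a) transfers it to the distributed one. $\blacksquare$

## Appendix C: Proof of Corollary 1

The test error of a classifier $x$ is $\Phi(-\theta^Tx/\|x\|)$, where $\Phi$ is the standard normal distribution function.

With probability at least $1-2e^{-t^2/2}$, all singular values of an $M\times K$ standard Gaussian matrix with $M\le K$ lie within $\sqrt M+t$ of $\sqrt K$ [21, Corollary 5.35]. Take $t=2\sqrt{\log N}$ and a union bound over the agents. The signal part of each $E_i$ has norm $\sqrt MN^{-1/5}$. So, with probability tending to one, all $E_i$ have full row rank and $\kappa\le2$. On this event the data are separable and $s\ge1/(2\tau)$.

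The limiting classifier of DC-ADMM or IDC-ADMM is $\hat x\in\mathcal S$. Since $N_2$ is bounded, (17) gives

$$\frac{|\theta^T\hat x|}{\|\hat x\|}\le N^{-1/5}\frac{\sum_i\|\hat x_i\|}{\|\hat x\|}\le4\tau^2\sqrt{2N_2}\,N^{-1/5}\to0.$$

The limiting classifier of C-ADMM or IC-ADMM is $x^\circ$. By the optimality conditions of (4), it is a positive multiple of a convex combination of the vectors $\theta+b_m\xi_m$. Hence

$$\frac{\theta^Tx^\circ}{\|x^\circ\|}\ge\frac{\|\theta\|^2-\max_m|\theta^T\xi_m|}{\|\theta\|+\max_m\|\xi_m\|}$$

whenever the numerator is positive. In probability, the numerator is $N^{3/5}(1-o(1))$ and the denominator is $O(N^{1/2}\log N)$. The ratio therefore tends to infinity. $\blacksquare$

## Appendix D: Proof of Theorem 4

Write $\ell=L_{f,0}$ and $\delta=f_0(0)-\inf f_0$. Set $\nu_0^{-1}=0$ and $t^k=z^k+\eta\nu_0^{k-1}$, so that $\nu_0^k=\nabla f_0(t^k)$ for all $k\ge0$. The $r_i^k$ sum to zero over $V$, so Steps 3 and 4 preserve the identity $z^k=Zx^k-\sum_{i\ge1}\eta_i\nu_i^k$. Thus

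$$t^k=Zx^k+\sum_{i\ge1}\eta_i(\nu_0^{k-1}-\nu_i^k).\tag{A.7}$$

Fix $n$, let sums over $k$ run from $1$ to $n$, and put $Y_i=\|\nu_i^n\|^2+\sum_k\|\Delta\nu_i^k\|^2$. We bound $\sum_k\langle r^k,\nu^k\rangle$ from below and from above.

First, $r^k=p^{k+1}-cL\Delta\nu^k$ and $\Delta p^{k+1}=cL\nu^k$, with $p^1=cL\nu^0$. Telescoping and using $L\preceq2D$ gives

$$\begin{aligned}
\sum_k\langle r^k,\nu^k\rangle&=\frac1{2c}\|p^{n+1}\|_{L^\dagger}^2+\frac c2\sum_k\|\nu^k\|_L^2-\frac c2\Big(\|\nu^n\|_L^2+\sum_k\|\Delta\nu^k\|_L^2\Big)\\
&\ge\frac c2\sum_k\|\nu^k\|_L^2-\sum_{i\in V}cd_iY_i.
\end{aligned}\tag{A.8}$$

Second, let $i\ge1$. Optimality of the proximal step and Young's inequality give

$$\langle E_i\Delta x_i^k,\nu_i^k\rangle\le g_i(x_i^{k-1})-g_i(x_i^k)-\frac\beta2\|\Delta x_i^k\|^2+\frac{\|E_i\|^2}{2\beta}\|\Delta\nu_i^k\|^2.$$

Also $r_i^k=E_i\Delta x_i^k-\eta_i\Delta\nu_i^k$ and $\sum_k\langle\Delta\nu_i^k,\nu_i^k\rangle=Y_i/2$. Since $g_i$ is minimized at zero,

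$$\sum_k\langle r_i^k,\nu_i^k\rangle\le-\frac\beta2\sum_k\|\Delta x_i^k\|^2-cd_iY_i.\tag{A.9}$$

Third, $r_0^k=-\Delta t^k+\eta\Delta\nu_0^{k-1}$. Smoothness and convexity of $f_0$ give

$$\langle\Delta t^k,\nu_0^k\rangle\ge f_0(t^k)-f_0(t^{k-1})+\frac{\|\Delta\nu_0^k\|^2}{2\ell},\qquad f_0(t^k)-\inf f_0\ge\frac{\|\nu_0^k\|^2}{2\ell}.$$

Hence $\sum_k\langle\Delta t^k,\nu_0^k\rangle\ge Y_0/(2\ell)-\delta$ and $\|\nu_0^0\|^2\le2\ell\delta$. Moreover, using $\frac12\|\nu_0^{n-1}\|^2\le\|\nu_0^n\|^2+\|\Delta\nu_0^n\|^2$,

$$\begin{aligned}
\sum_k\langle\Delta\nu_0^{k-1},\nu_0^k\rangle&=\tfrac12\|\nu_0^{n-1}\|^2+\sum_k\Big(\tfrac12\|\Delta\nu_0^{k-1}\|^2+\langle\Delta\nu_0^{k-1},\Delta\nu_0^k\rangle\Big)\\
&\le\|\nu_0^0\|^2+\tfrac32Y_0.
\end{aligned}$$

Since $4\ell\eta<1$, it follows that

$$\sum_k\langle r_0^k,\nu_0^k\rangle\le2\delta-\Big(\frac1{2\ell}-\frac{3\eta}2\Big)Y_0.\tag{A.10}$$

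Combine (A.8)–(A.10), noting that $cd_0\le c\sum_{i\ge1}d_i\le\eta/2$. We obtain

$$\frac c2\sum_k\|\nu^k\|_L^2+\frac\beta2\sum_k\|\Delta x^k\|^2+\Big(\frac1{2\ell}-2\eta\Big)Y_0\le2\delta,\tag{A.11}$$

and the coefficient of $Y_0$ is positive.

Call a sequence *small* if the sum of its squared norms is at most $C\delta$. By (A.11) and connectedness, $\Delta x^k$, $\nu_i^k-\nu_0^k$ and $\Delta\nu_0^k$ are small. So, in turn, are $\Delta\nu^k$, $r^k$ and $p^{k+1}=r^k+cL\Delta\nu^k$. Let $\Lambda^k=\sum_{j<k}\nu^j$. Since $p^k=cL\Lambda^k$, the differences $\Lambda_i^k-\Lambda_0^k$ are small as well.

Define

$$v_i^k=x_i^k+\tfrac1\beta E_i^T(\Lambda_i^k-\Lambda_0^k).$$

Step 3 then gives

$$-\beta\Delta v^k\in Z^T\nabla f_0(t^{k-1})+\partial g(x^k),\qquad g(x)=\sum_{i\ge1}g_i(x_i).\tag{A.12}$$

The sequence $x^k-v^k$ is small, and so is $t^{k-1}-Zv^k$ by (A.7). Hence $v^k$ is admissible for $\Omega=\beta I$, with small errors.

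The condition on $\eta$ implies $\beta>4\ell\|Z\|^2$. By the descent lemma, $\bar x^k$ is also admissible with small errors. Since $v^0=\bar x^0=0$, Lemma 2(i) proves the bound in (a).

If $x^\star$ is a solution, the constant sequence $x^\star$ is admissible, so $\|v^k-x^\star\|$ converges. Thus $v^k$ has a cluster point. This point is a solution, by (A.12), $\Delta v^k\to0$ and the closedness of $\partial g$. Taking it as $x^\star$ shows that $v^k$ converges, and hence so does $x^k$.

In case (b), the solutions form a translate of $\ker Z$, and (A.12) keeps $v^k$ in $\operatorname{range}(Z^T)$. The limit therefore has least Euclidean norm. Part (c) follows from Lemma 2(ii). $\blacksquare$
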